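# Training Deep Narrow Residual Networks Beyond Brownian Initialization, with Application to Motion Planning

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction: The Roughness Barrier and the Role of Depth
2. The Framework of Step-Two Residual Models
3. Spectral Foundations of the Initialization
4. Holonomy and the Non-Collapse Theorem
5. Completeness of the Connection and Global Convergence
6. Smooth Initialization and the Growth of Holonomy
7. Finite Networks and Polynomial Training Time
8. Conclusion and Future Research Directions

**Abstract.** When a residual network has fewer weights per layer than outputs to fit, only its depth can make it trainable. For infinitely deep networks with a step-two nilpotent Lie algebra, Gassiat and Suciu proved that gradient flow converges from a Brownian initialization. Their method does not reach smoother initializations, and it gives a rate that is exponentially small in the initial error. We remove both restrictions. Convergence holds for fractional Brownian motion of every Hurst index, and more generally for spectrally non-degenerate Gaussian initializations of infinite energy. For these initializations every output path has a global horizontal lift from every starting point, and infinite energy is necessary for this conclusion when there are fewer weights per layer than outputs. On step-two Carnot groups, the loss tends to zero even from infinitely differentiable random initializations. For finite networks with independent Gaussian weights, polynomial depth and polynomial training time suffice. The proofs show that training transports all Fourier modes of the weights by a single holomorphic family of complex orthogonal matrices.

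**Key Phrases:** Residual Networks; Gradient Flow on Control Space; Ehresmann Connection; Holonomy; Continuation Method; Carnot Groups.

## 1. Introduction: The Roughness Barrier and the Role of Depth

A residual network whose layers depend linearly on $d$ weights is modelled at infinite depth by

$$dX_t=\sum_{i=1}^d V_i(X_t)\,dW^i_t,\qquad 0\le t\le 1. \tag{1}$$

The state $X_t$ collects the hidden states of all training samples. The weight path is $W=w+\int_0^\cdot u$, where $w$ is the initialization and $u\in L^2$ is learned. If $d$ is smaller than the number $n$ of outputs, no single layer can move the output in every direction. The missing directions must come from Lie brackets, and the loss can have critical points that are not minima.

Gassiat and Suciu [1] proved almost sure convergence of gradient flow when the fields are bracket generating and step-two nilpotent and $w$ is a Brownian motion. They point out that their proof adapts to fractional Brownian motion with Hurst index $H<1/2$, but not to $H>1/2$. This leaves two questions. Is Brownian roughness needed for convergence? Can a network of polynomial depth be trained in polynomial time?

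### 1.1 The Limit of the Łojasiewicz Criterion

Let $c(r)$ be the infimum, over $\|u\|\le r$, of the smallest singular value of the output Jacobian. The criterion in [1] gives convergence when $\int^\infty c(r)\,dr=\infty$. For Brownian motion, $c(r)\gtrsim 1/r$, which is just enough.

For $H>1/2$ and $d<n$, this integral is finite. Subtracting the piecewise linear interpolant of $w$ on $N$ cells costs at most $N^{1-H+o(1)}$ in norm and leaves a path of size at most $N^{-H+o(1)}$. Lemma 1 below then gives $c(r)\le r^{-H/(1-H)+o(1)}$. We therefore have to show that training avoids these nearly singular points.

### 1.2 Horizontal Training and Its Holonomy

Gradient flow moves orthogonally to the fibers of the output map. In a step-two model, any such motion acts on the $k$-th Fourier mode of the weights by an affine map with linear part $M(1/(2\pi ik))$. The matrix function $M$ is entire and satisfies $M^{\mathsf T}M=I$.

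The rows of $M$ consequently have length at least one, so training cannot remove the initial noise from any real direction by shrinking it. It could still align $M$ against the individual modes. However, until a time of order $K^2$, the function $M$ has too few degrees of freedom to do so for the $K$ random modes in $(K,2K]$.

### 1.3 A Snapshot of the Results

1. **Infinite energy (Theorem 2).** For a spectrally non-degenerate Gaussian initialization of infinite energy, almost surely, gradient flow converges from every $u$ and every $C^1$ output path lifts globally. This includes all $H\in(0,1)$. If $\dot w\in L^2$ and $d<n$, both conclusions fail.
2. **Finite energy (Theorem 3).** On a step-two Carnot group, gradient flow started at $w$ itself still drives the loss to zero almost surely, provided the spectrum of $w$ decays more slowly than exponentially.
3. **Finite depth (Theorem 4).** With independent Gaussian weights, the required depth and training time are polynomial in $d$, the initial error and the conditioning of the brackets.

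### 1.4 The Scope of "Beyond"

**Beyond Brownian initialization.** Theorem 2 extends [1, Theorem 1.2] to every Hurst index, for the same systems. Theorem 4 replaces the asymptotic statement [1, Corollary 1.3] by a polynomial depth bound. It also replaces the exponential dependence on the initial error in [1, Remark 2.6] by a polynomial one.

**Beyond strong bracket generation.** The continuation method of Sussmann and Chitour [2, 3] plans a motion by lifting an output path to control space. They proved global existence under the strong bracket generating condition, and [1] observes a counterpart for step-two nilpotent systems with Brownian initialization. Both results rest on $c(r)\gtrsim1/r$. Theorem 2 gives global existence where this estimate is false.

**Beyond width.** Convergence results for residual networks such as [4, 5, 6] tie the size of a layer to the number of samples. Depth can also act as width when each block has its own random hidden units [7]. In (1), all layers share the same fields, and Example 1 fits $n$ samples with $O(\sqrt n)$ weights per layer.

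Several of our tools are borrowed. The gradient formula of Lemma 1 is standard and underlies [1]. Fourier analysis of step-two endpoint maps appears in [8]. The identity $M^{\mathsf T}M=I$ plays a role similar to conserved imbalance in linear networks [9]. Lemma 4 follows the small-ball method of [10], with Vapnik–Chervonenkis symmetrization and Warren's bound [11]. The passage from complete lifts to a trivial bundle is Ehresmann's [12].

### 1.5 Outline of the Paper

Section 2 defines the model and its horizontal curves. Section 3 extracts the property of the initialization that we need, and Section 4 combines it with the holonomy. Sections 5, 6 and 7 prove the three convergence theorems. Section 8 states what remains open.

## 2. The Framework of Step-Two Residual Models

We write $|\cdot|$ for the Euclidean or Hermitian norm. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Transposition does not conjugate. Depth is denoted by $t$ and training time by $s$.

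### 2.1 The Total Space and the Output Map

**Assumption 1.** The fields $V_1,\dots,V_d$ on $\mathbb R^{n_0}$ are smooth and satisfy $[[V_i,V_j],V_k]=0$. Every linear combination of the $V_i$ and $[V_i,V_j]$ is complete. A linear readout $O:\mathbb R^{n_0}\to\mathbb R^n$ is given. For a state $X$ and $\xi\in\mathbb R^n$, put

$$b_i=\langle\xi,OV_i(X)\rangle,\qquad A_{ij}=\langle\xi,O[V_j,V_i](X)\rangle .$$

For every compact $\mathcal K\subset\mathbb R^n$ there are constants $0<\kappa\le1\le\Gamma$ such that

$$|b|+\|A\|_F\ge\kappa|\xi|,\qquad \|A\|\le\Gamma|\xi|\qquad\text{whenever }OX\in\mathcal K. \tag{2}$$

When $O$ is the identity, (2) follows from bracket generation by compactness. The assumption therefore covers every system in [1, Theorem 1.2]. We call such a system, together with an initial state $x$, a *step-two model*.

For an absolutely continuous path $W$ with $W_0=0$, let $m=W_1$ and $a_{ij}=\frac12\int_0^1(W^i\,dW^j-W^j\,dW^i)$. By the Baker–Campbell–Hausdorff formula, the solution of (1) satisfies

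$$X_1=\exp\Big(\sum_i m_iV_i+\sum_{i<j}a_{ij}[V_i,V_j]\Big)(x). \tag{3}$$

**Definition 1.** For $L=\infty$, let $\mathcal U=L^2([0,1];\mathbb R^d)$. An initialization is a continuous path $w$ with $w_0=0$, together with an antisymmetric matrix $a(w)$. This matrix is the area of $w$ when $w$ is absolutely continuous. Otherwise it may be the rough path area or any other choice.

For finite $L$, let $\mathcal U\subset L^2$ be the step functions on the uniform grid with $L$ cells, and let $w$ be piecewise linear on that grid. Each cell is one layer.

In both cases, $\Pi$ is the orthogonal projection onto $\mathcal U$. For $u\in\mathcal U$, put $h=\int_0^\cdot u$ and $W=w+h$. Define $a(W)$ by expanding bilinearly, with Riemann–Stieltjes integrals for the cross terms. The *output map* is $E(u)=OX_1$, with $X_1$ given by (3).

The pair $(m,a)$ is a continuous polynomial in $u$. Hence $E$ is smooth, and its derivatives are bounded on bounded sets.

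**Definition 2.** A step-two model is a *Carnot model* if $E=E_0+C_1m+C_2a$ for a surjective linear map $(C_1,C_2)$, and either $m$ is an affine function of $E$ or $C_1=0$.

The first alternative includes every step-two Carnot group in exponential coordinates, with any initial state. The following network is an instance of the second.

**Example 1 (A Gated Residual Network of Width Three).** Let $\varphi_1,\dots,\varphi_n\in\mathbb R^{d/2}$ be unit feature vectors. A sample with features $\varphi$ has a state $(p,\tilde p,z)\in\mathbb R^3$, initially zero. A layer with weights $(\vartheta,\tilde\vartheta)$ adds to this state the vector

$$\big(\langle\vartheta,\varphi\rangle,\ \ \langle\tilde\vartheta,\varphi\rangle,\ \ p\langle\tilde\vartheta,\varphi\rangle-\tilde p\langle\vartheta,\varphi\rangle\big).$$

The output is $z$. This residual update equals the flow (1) over one cell. The off-diagonal blocks of $A$ are $\pm2\sum_j\xi_j\varphi_j\varphi_j^{\mathsf T}$, so $\|A\|_F^2=8\xi^{\mathsf T}G\xi$ with $G_{jk}=\langle\varphi_j,\varphi_k\rangle^2$.

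If $G$ is invertible, this is a Carnot model, and (2) holds with $\kappa^2=\min(1,8\lambda_{\min}(G))$ and $\Gamma=2\sqrt n$. For generic features, $G$ is invertible whenever $n\le d(d+2)/8$.

### 2.2 The Horizontal Distribution

The vertical space at $u$ is $\ker DE(u)$. The horizontal space is its orthogonal complement, the range of $DE(u)^*$.

**Lemma 1 (Form of Horizontal Vectors).** With $b$ and $A$ evaluated at $X_1$,

$$DE(u)^*\xi=\Pi\big(b+A(W-m)\big). \tag{4}$$

*Proof.* Suppose first that $W$ is absolutely continuous, and let $J_t$ be the Jacobian of the flow from depth $t$ to depth $1$. The $L^2$ gradient of $\langle\xi,E\rangle$ has components $\langle\xi,OJ_tV_i(X_t)\rangle$. For any field $U$,

$$\frac{d}{dt}\,J_tU(X_t)=\sum_jJ_t[V_j,U](X_t)\,\dot W^j_t .$$

By nilpotency, $J_t[V_j,V_i](X_t)$ is constant in $t$. Integrating from $t$ to $1$ gives (4).

A general initialization is a uniform limit of smooth paths with area $a(w)$, since the area can be corrected by inserting many small loops. Both sides of (4) pass to this limit. ∎

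**Definition 3.** A *horizontal curve* is a $C^1$ curve in $\mathcal U$ with $u'(s)=DE(u(s))^*\xi(s)$ for a continuous $\xi$. Its *clock* is $\Theta(s)=\int_0^s|\xi|$. Its *work* is $\int\|u'\|^2/|\xi|\,ds$, with $0/0=0$.

**Lemma 2 (Work Bounds).**

1. If the work is at most $\ell$, then $\int_0^s\|u'\|\le\sqrt{\ell\,\Theta(s)}$.
2. The gradient flow of $\frac12|E-y|^2$ exists for all $s\ge0$. It is horizontal with $\xi=y-E(u)$, and its work is at most $|\xi(0)|$.
3. Let $\gamma$ be a $C^1$ path in $\mathbb R^n$. Its *horizontal lift* is the solution of $u'=DE^*(DE\,DE^*)^{-1}\gamma'$ with $E(u(0))=\gamma(0)$. While the lift exists, it satisfies $E(u)=\gamma$, and its work is at most the length of $\gamma$.

*Proof.* The first claim is Cauchy–Schwarz. Along gradient flow, $\frac{d}{ds}|\xi|=-\|u'\|^2/|\xi|$. This bounds both the work and $|\xi|$, so the first claim excludes blow-up. Along a lift, $DE\,u'=\gamma'$ and $\|u'\|^2=\langle\xi,\gamma'\rangle\le|\xi||\gamma'|$. ∎

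The lift is the continuation method of [2]. For a segment it is the Gauss–Newton flow, up to a change of time.

## 3. Spectral Foundations of the Initialization

This section isolates the only property of the random initialization that the infinite-depth theorems use.

### 3.1 Fourier Modes and Noise Levels

For integers $1\le k\le L/4$, define:

| | $e_k(t)$ | $\mu_k$ | $\beta_k$ |
|---|---|---|---|
| $L=\infty$ | $e^{-2\pi ikt}$ | $1/(2\pi ik)$ | $1$ |
| $L<\infty$ | $e^{-2\pi ik\lfloor Lt\rfloor/L}$ | $\cot(\pi k/L)/(2iL)$ | $1+i\tan(\pi k/L)$ |

The $e_k$ are orthonormal, have mean zero, and are constant on cells when $L$ is finite. Put $z_k(W)=\int e_k\,dW$ and $\widehat W_k=\int e_kW\,dt$. Integration or summation by parts gives

$$\widehat W_k=\mu_k\big(z_k(W)-\beta_km\big),\qquad \frac1{8k}\le|\mu_k|\le\frac1{2\pi k},\qquad|\beta_k|\le\sqrt2. \tag{5}$$

For an integer $K\le L/8$, let $I_K=\{K+1,\dots,2K\}$.

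**Definition 4.** A Gaussian initialization, not necessarily centered, has *noise level* $\sigma_K$ at scale $K$ if the vector $(z_k(w))_{k\in I_K}\in\mathbb R^{2dK}$ has covariance at least $\sigma_K^2I$.

**Lemma 3 (Stationary Increments).** Let $L=\infty$. Suppose the coordinates of $w$ are independent Gaussian processes with stationary increments, whose distributional derivatives have spectral density $\mathcal S$. For an absolute constant $C$, one may take

$$\sigma_K^2=\inf\{\mathcal S(\omega):K/C\le|\omega|\le CK\}.$$

*Proof.* By independence, it suffices to treat one coordinate. A unit linear functional of the modes equals $\int_0^1f\,dw$, where $f$ is a real trigonometric polynomial with frequencies in $\pm I_K$ and $\|f\|^2=1/2$. Its variance is $\int|\tilde f|^2\mathcal S\,d\omega$, where $\tilde f(\omega)=\int_0^1fe^{-i\omega t}dt$ and $\int|\tilde f|^2d\omega=\pi$.

We have $\|f\|_\infty\le\sqrt K$ and $\|f'\|\le4\pi K$. The mean-zero primitive $F$ of $f$ satisfies $\|F\|_\infty\le K^{-1/2}$ and $\|F\|\le K^{-1}$. Integration by parts gives

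$$|\tilde f|\le\frac{2\|f\|_\infty+|\widetilde{f'}|}{|\omega|},\qquad |\tilde f|\le2\|F\|_\infty+|\omega||\tilde F|.$$

Apply the first bound on $|\omega|>CK$ and the second on $|\omega|<K/C$. By Plancherel, each region contributes $O(1/C)$ to $\int|\tilde f|^2$. For large $C$, the remaining frequencies carry mass at least one. ∎

**Example 2.** Fractional Brownian motion has $\mathcal S(\omega)=c_H|\omega|^{1-2H}$, so $\sigma_K^2\asymp K^{1-2H}$. The density $\mathcal S(\omega)=e^{-\sqrt{|\omega|}}$ gives infinitely differentiable paths with $\sigma_K\ge e^{-O(\sqrt K)}$.

### 3.2 Polynomials Cannot Cancel Random Modes

For $\eta\in(0,1/4]$, put $\rho=\sqrt{\eta/2}$. Fix $\delta\in(0,1)$ with $\delta+\delta\log(32e/\delta)\le\eta^2/8$, and let $D_K=\lfloor\delta K/(4d)\rfloor$.

**Definition 5.** The scale $K$ is *$\eta$-good* if, for all polynomials $P:\mathbb C\to\mathbb C^d$ and $q:\mathbb C\to\mathbb C$ of degree less than $D_K$, the inequality

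$$|P(\mu_k)^{\mathsf T}z_k(w)+\beta_kq(\mu_k)|\ge\rho\sigma_K|P(\mu_k)| \tag{6}$$

fails for at most $\eta K$ indices $k\in I_K$.

**Lemma 4 (Uniform Small-Ball Estimate).** The scale $K$ is $\eta$-good with probability at least $1-2e^{-\delta K}$.

*Proof.* We may assume $\sigma_K>0$ and $D_K\ge1$. In law, $z_k(w)=\zeta_k+\sigma_Kg_k$, where the real and imaginary coordinates of the $g_k$ are independent standard normals, independent of $\zeta$. Condition on $\zeta$.

For fixed $(P,q)$, let $\chi_k(g)$ indicate that (6) fails. The standard Gaussian density on $\mathbb C$ is at most $1/(2\pi)$, so $\mathbb E\chi_k\le\rho^2/2=\eta/4$. Let $g'$ be an independent copy of $g$. By Markov's inequality, $\sum_k\chi_k(g')\le\eta K/2$ with probability at least $1/2$. Therefore

$$\mathbb P(K\text{ is not }\eta\text{-good})\le2\,\mathbb P\Big(\exists(P,q):\ \sum_k\big(\chi_k(g)-\chi_k(g')\big)\ge\eta K/2\Big).$$

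Exchange each pair $(g_k,g'_k)$ independently with probability $1/2$. This preserves the law and multiplies the summands by independent random signs. For fixed $g,g',P,q$, Hoeffding's inequality bounds the probability of the displayed inequality by $e^{-\eta^2K/8}$.

For fixed $g,g'$, the indicators are determined by the signs of $2K$ quadratic polynomials in the $p=2(d+1)D_K\le\delta K$ real coefficients of $(P,q)$. Warren's bound [11] states that $N\ge p$ polynomials of degree at most $\Delta$ in $p$ real variables have at most $(8e\Delta N/p)^p$ sign patterns. Here this is at most $(32e/\delta)^{\delta K}$. A union bound and the choice of $\delta$ complete the proof. ∎

When $L=\infty$, the Borel–Cantelli lemma shows that the following event has probability one:

$$\text{for every integer }j\ge4,\text{ all sufficiently large powers of two are }(1/j)\text{-good}. \tag{7}$$

This event does not involve the vector fields or the target.

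## 4. Holonomy and the Non-Collapse Theorem

By Lemma 1, every horizontal curve satisfies an equation of the form

$$u'(s)=\Pi\big(c(s)+A(s)W(s)\big), \tag{8}$$

where $c(s)\in\mathbb R^d$ and $A(s)$ is continuous, real and antisymmetric. We now study (8) on an interval $[0,S]$. The coefficients may depend on $w$ in any way.

### 4.1 Holonomy with a Spectral Parameter

**Definition 6.** For $\mu\in\mathbb C$, let $M(\mu;s_2,s_1)$ be the propagator of $z'=\mu A(s)z$ from time $s_1$ to time $s_2$. The *holonomy* of the curve is $M(\mu)=M(\mu;S,0)$.

**Lemma 5 (Transport of Modes).** Suppose that $\int_0^S\|A\|\le\Lambda$ and that $\|W(s)\|_\infty\le B$ on $[0,S]$.

1. For every $\mu\in\mathbb C$ and every real unit vector $v$, we have $|M(\mu)^{\mathsf T}v|\ge1$.
2. There is an entire function $R:\mathbb C\to\mathbb C^d$ such that, for all $1\le k\le L/4$,
$$\widehat W_k(S)=\mu_k\big[M(\mu_k)\,z_k(W(0))-\beta_kR(\mu_k)\big].$$
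3. Let $D\ge1$ be an integer and $N>0$, with $\Lambda\le ND$. On $|\mu|\le1/(2\pi N)$, the Taylor polynomials of degree less than $D$ approximate $M$ within $2^{1-D}$ and $R$ within $2^{1-D}B$.

*Proof.* Antisymmetry of $A$ gives $M^{\mathsf T}M=I$. The vector $P=M^{\mathsf T}v$ therefore satisfies $1=P^{\mathsf T}P\le|P|^2$.

Integrating (8) against $e_k$ and using (5) gives $z_k'=\mu_kA(z_k-\beta_km)$. Variation of constants proves the second claim, with

$$R(\mu)=m(S)+\mu\int_0^SM(\mu;S,s)A(s)m(s)\,ds .$$

The Picard series bounds the $j$-th Taylor coefficient of $M$ by $\Lambda^j/j!$ and that of $R$ by $B\Lambda^j/j!$. For $j\ge D$, we have $(|\mu|\Lambda)^j/j!\le(eD/(2\pi j))^j\le2^{-j}$. Summing over $j\ge D$ proves the third claim. ∎

### 4.2 Persistence of the Initial Noise

**Theorem 1 (The Non-Collapse Theorem).** Let $K$ be $\eta$-good, with $D_K\ge2$. Consider a solution of (8) such that

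$$\int_0^S\|A\|\le KD_K,\qquad\sup_{s\le S}\|W(s)\|_\infty\le B,\qquad320KB\,2^{-D_K}\le\rho\sigma_K. \tag{9}$$

Let $v$ be a real unit vector. Then, with at most $\eta K$ exceptions, every $k\in I_K$ with $|z_k(h(0))|\le\rho\sigma_K/2$ satisfies

$$|v^{\mathsf T}\widehat W_k(S)|\ge\frac{\rho\sigma_K}{128K}\,|M(\mu_k)^{\mathsf T}v|. \tag{10}$$

*Proof.* Let $P$ and $q$ be the Taylor polynomials of degree less than $D_K$ of $M^{\mathsf T}v$ and $-v^{\mathsf T}R$. Lemma 5 gives $|P(\mu_k)|\ge\frac12|M(\mu_k)^{\mathsf T}v|$. Discard the at most $\eta K$ indices at which (6) fails. For the remaining indices with $|z_k(h(0))|\le\rho\sigma_K/2$,

$$|P(\mu_k)^{\mathsf T}z_k(W(0))+\beta_kq(\mu_k)|\ge\frac{\rho\sigma_K}2|P(\mu_k)|\ge\frac{\rho\sigma_K}4|M(\mu_k)^{\mathsf T}v|.$$

By (5), $|z_k(W(0))|\le(16K+\sqrt2)B$. Replacing $P$ and $q$ by the exact functions therefore changes the left side by at most $40KB\,2^{-D_K}\le\rho\sigma_K/8$. Since $|M(\mu_k)^{\mathsf T}v|\ge1$ and $|\mu_k|\ge1/(16K)$, part 2 of Lemma 5 gives (10). ∎

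**Lemma 6 (Horizontal Non-Degeneracy).** In Theorem 1, take $\eta=1/4$ and $\sigma_K>0$. Assume that (2) holds at $u(S)$ and that

$$\sum_{k\in I_K}|z_k(h(0))|^2\le\rho^2K\sigma_K^2/16. \tag{11}$$

Put $\lambda_K=2^{-15}\rho^2\sigma_K^2/K$ and $\Omega=(1+2\|w\|_\infty)^2$. Let $\tau\in(0,1]$, and let it be a multiple of $1/L$ if $L$ is finite. Then, for every $\xi\in\mathbb R^n$,

$$\|DE(u(S))^*\xi\|^2\ge\frac{\kappa^2|\xi|^2}{3}\Big(\frac1\tau+\frac{\Omega+\tau\|u(S)\|^2}{\lambda_K}\Big)^{-1}. \tag{12}$$

*Proof.* By (11), at most $K/4$ indices have $|z_k(h(0))|>\rho\sigma_K/2$. Thus (10) holds for at least $K/2$ indices, and $\sum_{k\in I_K}|v^{\mathsf T}\widehat W_k(S)|^2\ge\lambda_K$ for every real unit vector $v$.

Let $\psi=DE(u(S))^*\xi$, with $b,A$ as in (4). Bessel's inequality, applied to each row of $A$, gives

$$\|\psi\|^2\ge\sum_{k\in I_K}|A\widehat W_k(S)|^2\ge\lambda_K\|A\|_F^2 .$$

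Averaging (4) over $[1-\tau,1]$ gives

$$|b|\le\tau^{-1/2}\|\psi\|+\|A\|\big(2\|w\|_\infty+\sqrt\tau\,\|u(S)\|\big).$$

Insert both bounds into (2) and square, using $(x_1+x_2+x_3)^2\le3(x_1^2+x_2^2+x_3^2)$. ∎

### 4.3 Summary

For a horizontal curve with outputs in $\mathcal K$, put

$$\Theta_K=\frac{\delta K^2}{8d\,\Gamma},$$

where $\delta$ corresponds to $\eta=1/4$. If $D_K\ge1$, then $\Gamma\Theta_K\le KD_K$, so the first condition in (9) holds while $\Theta(S)\le\Theta_K$. Subject to the other conditions in (9) and (11), the modes at scale $K$ keep the Jacobian non-degenerate for a clock time of order $K^2$.

## 5. Completeness of the Connection and Global Convergence

We now add up the work required to outlast each scale. Sums over $K$ run over the powers of two.

**Theorem 2 (The Completeness Theorem).** Let $L=\infty$, and let $w$ be Gaussian with noise levels satisfying

$$\sum_KK\sigma_K^2=\infty. \tag{13}$$

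Almost surely, the following hold simultaneously for all step-two models and all $u_0\in\mathcal U$.

1. For every target $y$, the gradient flow of $\frac12|E-y|^2$ started at $u_0$ converges in $\mathcal U$ to a point with $E=y$. The loss decays exponentially.
2. The derivative $DE(u_0)$ is surjective. Every $C^1$ path $\gamma:[0,1]\to\mathbb R^n$ with $\gamma(0)=E(u_0)$ has a horizontal lift from $u_0$ on all of $[0,1]$.
3. The map $E:\mathcal U\to\mathbb R^n$ is a trivial smooth fiber bundle with contractible fibers.

Conversely, if $\dot w\in L^2$ and $d<n$, then assertions 1 and 2 fail for some $u_0$.

*Proof.* We work on the event (7). Consider a horizontal curve from $u_0$ whose work is at most $\ell<\infty$ and whose outputs stay in a compact set. The constants below may depend on the curve, but not on $K$.

**Stage 1: Selection of scales.** Call $K$ *admissible* if it is $(1/4)$-good, satisfies (11), and has $\sigma_K\ge1/K$. The other scales contribute only a finite amount to (13):

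- finitely many are not good;
- those with $\sigma_K<1/K$ contribute at most $\sum_K1/K$;
- those violating (11) contribute at most $16\|u_0\|^2/\rho^2$, by Bessel's inequality.

Hence

$$\sum_{K\text{ admissible}}\min(1,K\sigma_K^2)=\infty. \tag{14}$$

**Stage 2: Boundedness of the clock.** While $\Theta(s)\le\Theta_K$, Lemma 2 gives $\|u(s)\|=O(K)$, and hence $\|W(s)\|_\infty=O(K)$. Since $D_K$ grows linearly in $K$, condition (9) holds for all large admissible $K$. Lemma 6 with $\tau=K^{-2}$ then yields

$$\|DE(u(s))^*\xi\|^2\ge c\,\frac{\min(1,K\sigma_K^2)}{K^2}\,|\xi|^2\qquad\text{for all }\xi,\text{ when }\Theta(s)\le\Theta_K. \tag{15}$$

The work equals $\int(\|u'\|^2/|\xi|^2)\,d\Theta$. By (15), the work done while the clock runs from $\Theta_K/4$ to $\Theta_K$ is at least $c'\min(1,K\sigma_K^2)$. These clock intervals have disjoint interiors. If the clock were unbounded, (14) would make the work infinite.

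The clock is therefore bounded, and by Lemma 2 the curve has finite length. Applying (15) at one sufficiently large admissible scale shows that $DE\,DE^*$ is uniformly positive definite along the whole curve.

**Stage 3: The three assertions.** By Lemma 2, Stage 2 applies to gradient flow. Finite length gives convergence, and uniform positivity gives exponential decay of the loss. This proves assertion 1.

Applied to a constant curve, Stage 2 shows that $DE$ is surjective everywhere. Applied to a lift on its maximal interval, it shows that the lift has a limit at the right endpoint. The lifting equation is regular at that limit, so the lift extends. This proves assertion 2.

Let $T(u,y)$ be the endpoint of the lift from $u$ of the segment joining $E(u)$ to $y$. It is smooth, by smooth dependence for ordinary differential equations. Reversing a lift gives a lift. For fixed $y_0$, the map $u\mapsto(E(u),T(u,y_0))$ is therefore a diffeomorphism onto $\mathbb R^n\times E^{-1}(y_0)$, with inverse $(y,u)\mapsto T(u,y)$. Each fiber is homotopy equivalent to $\mathcal U$, which proves assertion 3.

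**Stage 4: The converse.** Take $u_0=-\dot w$, so that $W=0$. Since $d<n$, some $\xi\ne0$ has $b=0$, and (4) gives $DE(u_0)^*\xi=0$. Thus $DE(u_0)$ is not surjective, and gradient flow with target $E(u_0)+\xi$ is stationary at positive loss. ∎

**Example 3 (All Hurst Indices).** For fractional Brownian motion, $K\sigma_K^2\asymp K^{2-2H}$. Theorem 2 therefore holds for every $H\in(0,1)$.

**Remark 1.** Suppose that also $\mathbb E|z_k(w)|^2\le C\sigma_K^2$ for $k\in I_K$. If (13) fails, then $\sum_k|z_k(w)|^2<\infty$ almost surely, so $\dot w\in L^2$. For such initializations and $d<n$, condition (13) is necessary and sufficient for the conclusions of Theorem 2.

## 6. Smooth Initialization and the Growth of Holonomy

If $\dot w\in L^2$, the total space can contain critical points, and the work bounds of Section 5 are summable. We show that gradient flow started at $w$ nevertheless fits the target on Carnot models. The reason is that a persistent error makes the holonomy exponentially large, which amplifies even very weak noise.

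### 6.1 A Lower Bound on the Holonomy

The matrices $A(s)$ need not commute, so we derive this growth from potential theory. We use the maximum principle for subharmonic functions and the Phragmén–Lindelöf principle [13].

**Lemma 7 (Holonomy Growth).** For each $\epsilon\in(0,1]$ there is $c\in(0,1)$ with the following property. Suppose that

$$\int_0^S\|A\|\,ds\le\Lambda,\qquad\Big\|\int_0^SA\,ds\Big\|\ge\epsilon\Lambda>0 .$$

Then, for every $\nu_0>0$, the set $\{\nu\in[c\nu_0,\nu_0]:\log\|M(-i\nu)\|\ge c\Lambda\nu_0\}$ has measure at least $c\nu_0$.

*Proof.* The function $\Phi=\log\|M\|$ is continuous and subharmonic, and $\Phi(\bar\mu)=\Phi(\mu)$. Since $z^*Az$ is purely imaginary, Grönwall's inequality and Lemma 5 give

$$0\le\Phi(\mu)\le\Lambda|\operatorname{Im}\mu|. \tag{16}$$

Put $\bar A=\int_0^SA$. The matrix $i\bar A$ is Hermitian, with spectrum symmetric about zero. Hence $\Phi(i\nu)=\nu\|\bar A\|+O(\nu^2)$ as $\nu\downarrow0$.

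**Stage 1: A large value away from the imaginary axis.** Fix $r>0$. In the upper half-disc of radius $r$, the function $\Phi$ is bounded by the harmonic function with the same boundary values. That function vanishes on the diameter. Reflecting it oddly and differentiating at the origin gives

$$\epsilon\Lambda\le\|\bar A\|\le\frac2{\pi r}\int_0^\pi\Phi(re^{i\theta})\sin\theta\,d\theta .$$

By (16), the arc $|\theta-\pi/2|<\epsilon/4$ contributes at most $\epsilon\Lambda/3$. So there is a point $\mu_*=re^{i\theta}$, with $0<\theta<\pi$, such that

$$|\cos\theta|\ge\epsilon/5,\qquad\Phi(\mu_*)\ge\epsilon\Lambda r/2 .$$

**Stage 2: Transfer to the imaginary axis.** The map $\mu\mapsto\mu^2$ sends the quadrant containing $\mu_*$ to a half-plane. In the new variable, $\Phi$ grows at most like the square root of the modulus. By Phragmén–Lindelöf, it is bounded by its Poisson integral. As $\Phi$ vanishes on the real axis,

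$$\Phi(\mu_*)\le\frac1\pi\int_0^\infty\Phi(i\nu)\frac{2\nu\,|\operatorname{Im}\mu_*^2|}{|\mu_*^2+\nu^2|^2}\,d\nu .$$

We have $|\operatorname{Im}\mu_*^2|\le2r^2|\cos\theta|$ and $|\mu_*^2+\nu^2|\ge(r^2+\nu^2)|\cos\theta|$. With $T=26/\epsilon^2$, it follows that

$$\int_0^\infty\Phi(i\nu)\frac{r^2\nu}{(r^2+\nu^2)^2}\,d\nu\ge\frac{\pi\epsilon^2\Lambda r}{40}\ge\frac{2\Lambda r}T .$$

By (16), the range $\nu>Tr$ contributes at most $\Lambda r/T$. The kernel is at most $1/r$. Choosing $r=\nu_0/T$, we obtain

$$\int_0^{\nu_0}\Phi(i\nu)\,d\nu\ge\Lambda\nu_0^2/T^3 .$$

Let $c=1/(2T^3)$. Since $\Phi(i\nu)\le\Lambda\nu$, the subset of $[0,\nu_0]$ on which $\Phi(i\nu)\ge c\Lambda\nu_0$ has measure at least $c\nu_0$ and lies in $[c\nu_0,\nu_0]$. Finally, $\Phi(-i\nu)=\Phi(i\nu)$. ∎

### 6.2 Convergence Without Roughness

**Theorem 3 (Convergence from Smooth Initializations).** Let $L=\infty$. Let $w$ be Gaussian, with $\dot w\in L^2$ almost surely and noise levels $\sigma_K\ge e^{-o(K)}$. Almost surely, for every Carnot model and every target $y$, the gradient flow of $\frac12|E-y|^2$ started at $u=0$ satisfies $E(u(s))\to y$.

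*Proof.* We work on the event (7). Put $\xi=y-E(u)$, $U=\dot w+u$ and $\psi=u'$. Differentiating $E=E_0+C_1m+C_2a$ gives

$$\psi=\alpha+A(W-m/2), \tag{17}$$

where $\alpha=C_1^{\mathsf T}\xi$ and $A$ is the antisymmetric matrix representing $C_2^{\mathsf T}\xi$. The map $\xi\mapsto(\alpha,A)$ is linear, injective and independent of $s$. As $|\xi|$ decreases, $\|A(s)\|\le C_0$ for some $C_0>0$.

The decrease of the loss gives $\int_0^\infty\|\psi\|^2ds<\infty$. Consequently

$$\int_0^S\|\psi\|\,ds=o(\sqrt S),\qquad\sup_{s\le S}\|U(s)\|=o(\sqrt S). \tag{18}$$

**Stage 1: The time average of $A$ tends to zero.** Suppose it does not. With $\Lambda=C_0S$, the hypothesis of Lemma 7 then holds for a fixed $\epsilon$ and arbitrarily large $S$. Let $c$ be the resulting constant, and put $J=\log_2(2/c)+1$. Fix an integer $j\ge4$ such that $\eta=1/j<c^2/(2dJ)$, and let $\delta$ correspond to this $\eta$. Set

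$$N=\sqrt{\Lambda\max(8/c,\,32d/\delta)},\qquad\nu_0=\frac1{2\pi N},\qquad D=\lceil\Lambda/N\rceil,\qquad Q=e^{c\Lambda\nu_0}.$$

Then $Q$ grows exponentially in $N$. For large $S$ we have $2D\le cN/2$, and $\Lambda\le KD_K$ for every $K\ge N/2$.

Substitute $\nu=1/(2\pi k)$ in Lemma 7. The real numbers $k\in[N,N/c]$ with $\|M(1/(2\pi ik))\|\ge Q$ form a set of measure at least $cN$. Let $M_D$ be the Taylor polynomial of $M$ of degree less than $D$. By Lemma 5, that set is contained in

$$Z=\big\{k\in[N,N/c]:\ \|M_D(1/(2\pi ik))\|_F\ge Q-1\big\}.$$

After squaring, $Z$ is defined by a polynomial inequality of degree less than $2D$ in $1/k$. It is thus a union of at most $2D$ intervals, and it contains at least $cN-2D\ge cN/2$ integers.

At each of these integers, $\|M(\mu_k)\|_F\ge Q-1-\sqrt d\ge Q/2$. Hence some coordinate vector $v$ satisfies

$$|M(\mu_k)^{\mathsf T}v|\ge Q/(2\sqrt d). \tag{19}$$

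The interval $[N,N/c]$ meets at most $J$ dyadic blocks $I_K$, and these have $N/2\le K\le N/c$. By the pigeonhole principle, there are one block and one $v$ for which (19) holds at $cN/(2dJ)>\eta K$ or more indices.

By (18), we may take $B=O(N)$ in (9). The last condition in (9) holds for large $S$, because $\sigma_K\ge e^{-o(K)}$ and $D_K$ grows linearly. Since $h(0)=0$, Theorem 1 provides an index $k$ with

$$B\ge|v^{\mathsf T}\widehat W_k(S)|\ge\frac{\rho\,\sigma_K\,Q}{256\sqrt d\,K}.$$

The right side grows exponentially in $N$, a contradiction. Hence $\int_0^SA\,ds=o(S)$.

**Stage 2: The time average of $|\alpha|$ tends to zero.** By (17), $\alpha$ is the mean of the values of $\psi$ at depths $0$ and $1$, and $\partial_t\psi=AU$. Therefore

$$|\alpha|^2\le\|\psi\|_\infty^2\le\|\psi\|^2+2C_0\|\psi\|\|U\|.$$

By (18), $\int_0^S|\alpha|^2=o(S)$, and so $\int_0^S|\alpha|=o(S)$. Together with Stage 1 and the injectivity of $\xi\mapsto(\alpha,A)$, this gives $\int_0^S\xi\,ds=o(S)$.

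**Stage 3: Homogeneity.** The increment $m$ is linear in $U$ and the area $a$ is quadratic in $U$. Hence $DE(u)U=2(E-E_0)-C_1m$, and

$$\frac12\frac d{ds}\|U\|^2=2\langle\xi,y-E_0\rangle-2|\xi|^2-\langle\alpha,m\rangle .$$

By Definition 2, either $m$ is bounded along the flow or $\alpha=0$. Integrating and using Stage 2 gives

$$2\int_0^S|\xi|^2ds\le\tfrac12\|\dot w\|^2+o(S).$$

Since $|\xi|$ is non-increasing, it tends to zero. ∎

By Example 2, the theorem applies to infinitely differentiable initializations. It also applies to any deterministic control in $L^2$ perturbed by an arbitrarily small positive multiple of such noise.

## 7. Finite Networks and Polynomial Training Time

At finite depth, a single well-chosen scale protects the whole trajectory.

**Theorem 4 (Polynomial Depth and Time).** There is an absolute constant $C$ with the following property. Fix $\ell,\Gamma\ge1$, $\kappa\in(0,1]$ and $p\in(0,1)$, and put

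$$K=\Big\lceil\frac{Cd\,\Gamma\ell}{\kappa^2}\Big(d\log\frac{4d}p+\frac{\ell^2}{\kappa^2}\Big)\Big\rceil .$$

Let $K^2\le L<\infty$, and let the layer increments of $w$ be independent with law $\mathcal N(0,I/L)$. With probability at least $1-p$, the following holds for every step-two model and every target $y$. If $|E(0)-y|\le\ell$ and (2) holds on the closed ball of radius $\ell$ about $y$, then gradient flow from $u=0$ converges, and

$$|E(u(s))-y|\le\ell\,e^{-s/K^2}\qquad\text{for all }s\ge0 .$$

*Proof.* The modes $z_k(w)$, $k\in I_K$, have independent real and imaginary coordinates of variance $1/2$. We may therefore take $\sigma_K^2=1/2$. By Lemma 4 and the Gaussian maximal inequality, with probability at least $1-p$ the scale $K$ is $(1/4)$-good and $\|w\|_\infty^2\le2d\log(4d/p)$. We work on this event.

Consider the times at which $\Theta(s)\le\Theta_K$. Lemma 2 gives $\|u(s)\|^2\le\ell\Theta_K$, so we may take $B=2K^2$ in (9). Since $K\ge Cd^2$, we have $D_K\ge\delta\sqrt K/8$. Thus (9) holds when $C$ is large. Condition (11) holds because $u(0)=0$.

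Put $\tau_0=18\ell/(\kappa^2\Theta_K)$. Then $1/L\le\tau_0\le1/2$, so some multiple $\tau$ of $1/L$ lies in $[\tau_0,2\tau_0]$. We have $1/\lambda_K=O(K)$ and $\Omega=O(d\log(4d/p))$, with absolute implied constants. For large $C$, the choice of $K$ gives

$$\frac1\tau\le\frac{\kappa^2\Theta_K}{18\ell},\qquad\frac{\Omega+\tau\|u(s)\|^2}{\lambda_K}\le\frac{\Omega+36\ell^2/\kappa^2}{\lambda_K}\le\frac{\kappa^2\Theta_K}{9\ell}.$$

By (12), $DE\,DE^*\succeq(2\ell/\Theta_K)I$ at these times. Hence

$$|\xi(s)|\le\ell e^{-2\ell s/\Theta_K},\qquad\Theta(s)\le\Theta_K/2 .$$

By continuity, the clock never reaches $\Theta_K$, and both bounds hold for all $s$. The curve has finite length by Lemma 2, and $2\ell/\Theta_K\ge K^{-2}$. ∎

**Example 4.** In Example 1, each initial output has second moment at most one, so $|E(0)-y|\le|y|+\sqrt{n/p}$ with probability at least $1-p$. With probability at least $1-2p$, the network reaches error $\varepsilon$ once its depth and training time exceed a polynomial in $n$, $d$, $|y|$, $1/\lambda_{\min}(G)$, $1/p$ and $\log(1/\varepsilon)$. It may have as few as $O(\sqrt n)$ weights per layer.

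## 8. Conclusion and Future Research Directions

Brownian roughness is not needed to train step-two residual models.

1. **Completeness.** Spectrally non-degenerate Gaussian initializations of infinite energy give global convergence and global lifts from every starting point.
2. **Smooth initialization.** On Carnot models, noise with subexponential spectral decay suffices to drive the loss to zero.
3. **Efficiency.** With independent Gaussian layers, polynomial depth and training time suffice.

Two limits of these results mark the next problems.

**Frontier 1: Finite energy in general coordinates.** Theorem 3 uses the homogeneity of Carnot models, and it proves convergence of the loss only. It does not decide whether the weights converge. It also does not cover general step-two models or analytic initializations.

**Frontier 2: Step two without nilpotency.** Suppose the fields and their first brackets span, but higher brackets do not vanish. Then $A$ varies with depth and the Fourier modes interact. Our proofs do not apply to such systems.
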